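# Online Set Learning with a Bounded Number of Precision Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider realizable online set learning from precision and recall feedback, a model of Cohen, Mansour, Moran and Shao. Regret in this model adds up two kinds of errors: *precision mistakes*, where an inspected item of the prediction lies outside the target, and *recall mistakes*, where a sampled item of the target is missing from the prediction. We ask whether one kind can be held to a constant, independent of the horizon $T$, while the other stays sublinear.

For precision mistakes this is possible in every class of finite VC dimension $d$. The least possible constant is exactly a combinatorial parameter of the class, its *hole rank*, which is at most $d$ and equals $\lfloor D/2\rfloor$ for halfspaces in $\mathbb R^D$. With $k$ precision mistakes, the optimal worst-case number of recall mistakes is $\widetilde\Theta(T^{\min\{1,\,d/(k+1)\}})$. The two roles cannot be exchanged: already for $d=1$, a constant number of recall mistakes can force $\Omega(T)$ precision mistakes. Finally, although recall feedback alone gives low regret, these guarantees cannot be obtained without precision feedback.

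## 1 Introduction

In this work, we study the two kinds of errors made in learning an unknown set. We use the online model of Cohen, Mansour, Moran and Shao (2026). In each round the learner proposes a set of items, and a fair coin decides how the proposal is tested. Either a random proposed item is checked against the target, or a random target item is checked against the proposal. Cohen et al. show that a hypothesis class is learnable exactly when its VC dimension $d$ is finite. In the realizable setting they obtain regret $O(d\log^2T)$ with a rule that never looks at precision feedback.

Regret charges the same price for failing either test, but the two failures can have very different costs. A security team may accept that some attacks come from unflagged addresses, and yet abandon a detector that keeps sending analysts after innocent ones. Such a user wants a fixed limit on the number of wrong items it will ever inspect, and as few misses as possible within that limit.

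A regret bound gives no such limit, because the total number of mistakes must grow with $T$ for some classes of VC dimension one. Proposing only items that are certain to be in the target does not work either. If the target is a large set with one unknown item removed, then no unseen item is certain. The learner has to take risks, and it has to choose them so that very few failures are enough.

**Our Contributions.** Our main result determines the value of a fixed budget of precision mistakes: *with $k$ precision mistakes, the optimal number of recall mistakes for classes of VC dimension $d$ is $T^{\min\{1,d/(k+1)\}}$, up to logarithmic factors and constants depending on $d$ and $k$.* In detail:

- We find the least sufficient budget for every class. Sublinear regret is achievable with at most $b$ expected precision mistakes if and only if the hole rank of the class is at most $b$ (Theorem 1).

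- We give a deterministic algorithm that makes at most $k$ precision mistakes on every run, and $\widetilde O(T^{d/(k+1)})$ recall mistakes in expectation, whatever the number of items (Theorem 2). For example, $2d-1$ precision mistakes suffice for $\widetilde O(\sqrt{dT})$ recall mistakes. The exponent is optimal for every $d$ and $k$, even if the budget need only hold in expectation (Theorem 3).

- We show that recall mistakes admit no such budget (Theorem 4). We also show that a learner that ignores precision feedback can need $\Omega(\log T)$ precision mistakes to keep its recall mistakes below $T^{0.99}$ (Theorem 5). Precision feedback therefore has an essential role in the realizable setting too.

**Related Work.** The closest work is Cohen et al. (2026), which bounds the sum of the two kinds of mistakes. Cohen et al. (2024) consider pairs of precision and recall losses for a single predictor trained on positive examples. They do not count mistakes made during learning.

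Trade-offs between error types are classical in adversarial online classification. Helmbold, Littlestone and Long (2000) trade false positives against false negatives. Sayedi, Zadimoghaddam and Blum (2010) show that $k$ mistakes and $(k+1)|\mathcal H|^{1/(k+1)}$ abstentions suffice for a finite class, and Zhang and Chaudhuri (2016) characterize the optimal deterministic trade-off. We take the idea of a lopsided vote from this line of work. Its bounds depend on the cardinality or the Littlestone dimension of the class, so for a general VC class they grow with the number of items.

Shattering probabilities were used to measure uncertainty by Hanneke (2012) and by Goel, Hanneke, Moran and Shetty (2023). In prediction with abstentions, Blanchard, Edelman, Goel, Narayanan and Yu (2026) combine them into a generating function that every mistake contracts by a constant factor. Our potential and Lemma 3(b) are of the same kind, and the counting behind them is due to Pajor (1985). The additional difficulty here is that the relevant distribution is uniform on the unknown target. It must be learned along the way, at a cost that leaves the exponent unchanged.

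Learning from positive examples with no false positives goes back to Natarajan (1987) and Kivinen (1995), and is governed by the 1-centered star number (Hanneke, 2024). That number is finite exactly when the hole rank is zero, so Theorem 1 extends this criterion to all budgets. Hanneke, Mehrotra, Velegkas and Zampetakis (2026) study one-sided learning when membership queries are also available. The patterns that define the hole rank are a one-sided, single-formula version of those that define dp-rank in model theory (see Kaplan, Onshuus and Usvyatsov, 2013).

## 2 Model

Let $\mathcal H\subseteq 2^{\mathcal X}$ be a nonempty hypothesis class. The learner knows $\mathcal H$, a finite available set $X\subseteq\mathcal X$, and the horizon $T$. The unknown target is a set $S\subseteq X$. Throughout, the target is *realizable*: $S=N\cap X$ for some $N\in\mathcal H$.

In each round $t=1,\dots,T$, the learner selects any set $N_t\subseteq X$, possibly at random. One of the following then occurs, each with probability $1/2$.

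- **Recall feedback:** the learner sees a *recall item* $u_t\sim\mathrm{Unif}(S)$. It makes a *recall mistake* if $u_t\notin N_t$.
- **Precision feedback:** the learner sees a *precision item* $v_t\sim\mathrm{Unif}(N_t)$ and is told whether $v_t\in S$. It makes a *precision mistake* if $v_t\notin S$.

If the set to be sampled is empty, no item is shown and no mistake occurs. Let $P_T$ and $R_T$ be the numbers of precision and recall mistakes. Write $p(N)=|N\cap S|/|N|$ and $r(N)=|N\cap S|/|S|$, with $0/0=1$. Then

$$
\mathbb E[P_T]=\tfrac12\sum_{t=1}^T\mathbb E[1-p(N_t)],\qquad \mathbb E[R_T]=\tfrac12\sum_{t=1}^T\mathbb E[1-r(N_t)].
$$

So a bound on $P_T$ also controls the cumulative precision loss, including wrong items that are never inspected. The expected regret of Cohen et al. is $\mathbb E[P_T+R_T]$.

**Definition 1 (Learnability with a precision budget).** Let $b\ge0$ be real. The class $\mathcal H$ is *learnable with precision budget $b$* if there are a learner and a function $f(T)=o(T)$ such that $\mathbb E[P_T]\le b$ and $\mathbb E[R_T]\le f(T)$ for all $T$, all $X$ and all realizable $S\subseteq X$.

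Our question is the following.

> **How many precision mistakes does learning require, and how much recall does each additional one buy?**

All proofs are in the appendix.

## 3 The Smallest Precision Budget

### 3.1 The Hole Rank

Suppose the target omits exactly one item from a large group, and any item could be the omitted one. A learner with good recall must propose nearly the whole group, and so it will eventually inspect the omitted item. The hole rank counts how many such groups can coexist.

**Definition 2 (Hole rank).** An *$(\ell,n)$-pattern* consists of disjoint sets $Y_1,\dots,Y_\ell\subseteq\mathcal X$, each of size $n$, such that for all $y_1\in Y_1,\dots,y_\ell\in Y_\ell$ some $N\in\mathcal H$ satisfies

$$
(Y_1\cup\dots\cup Y_\ell)\setminus N=\{y_1,\dots,y_\ell\}.
$$

The *hole rank* $\mathrm{hr}(\mathcal H)$ is the supremum of those $\ell$ for which $(\ell,n)$-patterns exist for every $n$. It is $0$ if there is no such $\ell\ge1$.

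An $(\ell,2)$-pattern contains a shattered set of size $\ell$, and a shattered set of size $\ell n$ contains an $(\ell,n)$-pattern. Hence $\mathrm{hr}(\mathcal H)\le\mathrm{VCdim}(\mathcal H)$, and one is finite exactly when the other is.

The sets that omit at most $d$ natural numbers have hole rank $d$. Axis-parallel boxes in $\mathbb R^D$ have hole rank $0$, since among any $2D+1$ points one lies in the bounding box of the others. Halfspaces are an intermediate case.

**Proposition 1.** *The class of closed halfspaces in $\mathbb R^D$ has hole rank $\lfloor D/2\rfloor$.*

### 3.2 The Hole Rank Characterizes Learnability with a Budget

**Theorem 1.** *A class $\mathcal H$ is learnable with precision budget $b$ if and only if $\mathrm{hr}(\mathcal H)\le b$. When the hole rank is finite, there is a deterministic learner with $P_T\le\mathrm{hr}(\mathcal H)$ on every run and $\mathbb E[R_T]=O(T^{1-c})$, where $c>0$ and the hidden constant depend only on $\mathcal H$.*

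In particular, the optimal budget is always an integer. It cannot be lowered by randomizing or by enforcing it only in expectation.

The lower bound rests on the following lemma, which we use again in Section 4.2. It says that a learner that covers a block $C$ when $C$ is in the target will inspect $C$ when it is not. Subscripts on $\mathbb P$ and $\mathbb E$ indicate the target, and $R_T(C)$ counts the recall mistakes with $u_t\in C$.

**Lemma 1.** *Fix a learner and sets $\emptyset\ne C\subseteq S\subseteq X$ with $|S|\ge|X|/2$ and $\mu:=|C|/|S|\le1/2$. Let $\tau\le T$.*

*(a) If $\kappa:=\tau|C|/|X|\ge8$, then*

$$
\mathbb P_{S\setminus C}(\text{no precision item in rounds }1,\dots,\tau\text{ lies in }C)\le e^{-\kappa/8}+e^{4\kappa}\,\mathbb E_S[R_T(C)].
$$

*(b) The laws of the first $\tau$ rounds under the targets $S$ and $S\setminus C$ are within total variation distance $\tau\mu+\sum_{t\le\tau}\mathbb P_S(\text{round } t\text{ has a precision item in }C)$.*

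## 4 The Optimal Trade-off

### 4.1 The Algorithm

Let $d\ge1$ be an upper bound on $\mathrm{VCdim}(\mathcal H)$, and let $k\ge0$ be an integer budget. The algorithm runs in epochs of doubling length and has two components.

- It maintains a growing *envelope* $M_j$, which covers most of the target and has comparable size. After each epoch it applies the smallest-consistent-set rule of Cohen et al. to the items outside the current envelope. This removes all dependence on $|X|$.

- Inside the envelope, it proposes an item only if a mistake on that item would shrink a potential by a large factor $B$. The potential is a weighted count of shattered sets. It grows by a factor of about $T^d$ over the whole run, so $B\approx T^{d/(k+1)}$ leaves room for only $k$ precision mistakes.

Set

$$
J=\lceil\log_2(1+T/d)\rceil,\quad a=\frac d{k+1},\quad B=3(1+T/d)^a,\quad \varepsilon=\frac1{60(1+aJ)},\quad n_j=d\,2^{j-1}.
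$$

Note that $n_1+\dots+n_J\ge T$. For a family $V\subseteq2^X$, let $V^{x\to0}$ and $V^{x\to1}$ consist of the members that omit and contain $x$, respectively. Define

$$
\lambda_j=\frac{\varepsilon n_j}{\max\{1,|M_j|\}},\qquad \Phi_j(V)=\sum_{Y\subseteq M_j\text{ shattered by }V}\lambda_j^{|Y|}.
$$

The empty set counts as shattered exactly when $V\neq\emptyset$.

> **Algorithm 1: CAPS (CApping Precision mistakes by Shattering)**
>
> Start with $M_1=\emptyset$ and $V=\{N\cap X:N\in\mathcal H\}$. For epochs $j=1,\dots,J$, until round $T$ has been played:
>
> 1. In each of the next $n_j$ rounds, select
> $$N_t=\{x\in M_j:\ \Phi_j(V^{x\to0})\le\Phi_j(V)/B\},$$
> and delete from $V$ every set that misclassifies the observed item.
> 2. If $j<J$, let $A_j$ be a smallest set of the form $(N\cap X)\setminus M_j$, with $N\in\mathcal H$, that contains all recall items of epoch $j$ lying outside $M_j$. Put $M_{j+1}=M_j\cup A_j$.
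> 3. If $j<J$ and $\sum_{i\le j}\lambda_{i+1}|A_i|>k+1$, *halt*: select $\emptyset$ in all remaining rounds.

**Theorem 2.** *For every $X$ and every realizable target, Algorithm 1 makes at most $k$ precision mistakes on every run, and*

$$
\mathbb E[R_T]=O\!\left(dJ\Big(1+\frac{dJ}{k+1}\Big)\Big(1+\frac Td\Big)^{d/(k+1)}\right)
$$

*with an absolute hidden constant. For fixed $d$ and $k$ this is $O(T^{d/(k+1)}\log^2T)$.*

**Remark 1.** The budget may depend on $T$. Taking $k=dJ$ gives expected regret $O(d\log(2+T/d))$. So one end of the trade-off also saves a logarithmic factor, in expectation, over the bound of Cohen et al.

The proof combines two lemmas, both for $S\ne\emptyset$. The first controls the envelopes. They depend only on the recall items, so we regard all of $M_1,\dots,M_J$ as defined even if the algorithm halts. Put

$$
\rho_j=|S\setminus M_j|/|S|,\qquad \xi_j=n_j\rho_j,\qquad \Xi=\xi_1+\dots+\xi_J.
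$$

**Lemma 2.** *(a) For $j\le J$, we have $\mathbb E[\xi_j]\le24d$ and $\mathbb E|M_j|\le48|S|$.*

*(b) $\mathbb P(\Xi>30dJ)\le d/T$.*

*(c) For $j<J$, we always have $\lambda_{j+1}|A_j|\le2\varepsilon\xi_j$.*

The second lemma bounds the growth of the potential between epochs. It also implies that most recall mistakes inside the envelope reduce the potential.

**Lemma 3.** *Let $V\subseteq 2^X$ be nonempty with VC dimension at most $d$.*

*(a) For $j<J$, we have $\Phi_{j+1}(V)\le2^d\,e^{\lambda_{j+1}|A_j|}\,\Phi_j(V)$.*

*(b) For $j\le J$, there is $\varphi:M_j\to[0,\infty)$ with $\sum_x\varphi(x)\le d/\lambda_j$ such that for all $x\in M_j$,*

$$
\Phi_j(V^{x\to0})+\Phi_j(V^{x\to1})\le(1+\varphi(x))\,\Phi_j(V).
$$

### 4.2 The Exponent Is Optimal

**Theorem 3 (Lower bound).** *Let $d\ge1$, $b\ge0$ and $k=\lfloor b\rfloor$. There are a class of VC dimension at most $d$ and a constant $c>0$ such that, for every sufficiently large $T$, some available set $X$ has the following property. Every learner with $\mathbb E[P_T]\le b$ on all realizable targets satisfies, on some realizable target,*

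$$
\mathbb E[R_T]\ge c\,T^{\min\{1,\,d/(k+1)\}}.
$$

In the construction, the target omits $k+1$ blocks of geometrically decreasing size. Once the first few are known, about $T^{d/(k+1)}$ candidates remain for the next one. The learner must either avoid these candidates or risk another precision mistake. To keep the VC dimension at $d$, the blocks are indexed by a code in which any $d$ of them determine all the earlier ones. The code is a simple relative of the tree codes of Schulman (1996).

By Theorems 2 and 3, the optimal exponent is the step function $b\mapsto\min\{1,d/(\lfloor b\rfloor+1)\}$.

## 5 Impossibility Results

### 5.1 Recall Mistakes Cannot Be Budgeted

**Theorem 4.** *For every $d\ge1$ there is a class of VC dimension $d$ such that, for all $T\ge2d$ and $b\ge0$, some available set $X$ has the following property. Every learner with $\mathbb E[P_T]\le b$ on all realizable targets satisfies, on some realizable target,*

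$$
\mathbb E[R_T]\ge\frac d2\ln\frac{T}{4(b+d)}-3d.
$$

So a constant number of recall mistakes requires $\Omega(T)$ precision mistakes. The asymmetry has a simple source. The wrong items in a good prediction lie within a set about as large as the target, and the learner can afford to drop a suspicious part of it. Missing items can lie anywhere in $X$, and covering a suspicious part of $X$ may ruin the precision.

### 5.2 Precision Feedback Is Necessary

Call a learner *recall-only* if its predictions do not depend on the precision items or their labels. Let $\mathcal H_1$ consist of the subsets of $\mathbb N$ that omit at most one number. With precision feedback, one can propose $X$ until the omitted item is found. This makes at most one precision mistake and no recall mistakes.

**Theorem 5.** *Let $b\ge0$ and $T\ge8(b+1)$. There is an available set $X$ on which every recall-only learner for $\mathcal H_1$ with $\mathbb E[P_T]\le b$ on all realizable targets has $\mathbb E[R_T]\ge\frac T4e^{-16(b+1)}$ on the target $X$.*

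## 6 Discussion

We showed that every learnable class can be learned with a constant number of precision mistakes. We identified the least such constant and the optimal worst-case recall exponent for each budget. For fixed $d$ and $k$, a factor of $\log^2T$ separates Theorems 2 and 3. The constant in Theorem 3 depends on $d$ and $b$, so that theorem does not cover budgets that grow with $T$. Some further directions follow.

**Exponents of individual classes.** Theorem 1 says when the recall exponent of a given class drops below one. Its exact value for classes such as halfspaces remains to be found.

**Unknown horizon.** Our learners know $T$. Restarting Algorithm 1 with $k=8d$ and horizons $2^{2^i}$ gives, for fixed $d$ and all $T$, $O(\log\log T)$ precision mistakes and $\widetilde O(T^{1/4})$ expected recall mistakes. We have not determined the optimal trade-off in this setting.

**Computation.** Algorithm 1 enumerates shattered sets. It would be useful to know for which classes the same guarantee can be obtained in time polynomial in $d$.

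## A Proofs for Section 3

### A.1 Proof of Proposition 1

Let $\ell=\lfloor D/2\rfloor$ and choose $\ell$ mutually orthogonal coordinate planes. Let $Y_i$ consist of $n$ points on the unit circle of the $i$-th plane. Given $y_i\in Y_i$, put $z=\sum_iy_i$. On $\bigcup_iY_i$, the function $\langle z,\cdot\rangle$ equals $1$ at $y_1,\dots,y_\ell$ and is smaller elsewhere. For small $\eta>0$, the halfspace $\{\langle z,\cdot\rangle\le1-\eta\}$ therefore omits exactly these points. So the hole rank is at least $\lfloor D/2\rfloor$.

Conversely, Clarkson and Shor (1989) prove that for fixed $D$ and $\ell$, halfspaces cut off $O(m^{\lfloor D/2\rfloor})$ subsets of size at most $\ell$ from $m$ points in $\mathbb R^D$. General position is not needed, since strict separation survives a small perturbation. An $(\ell,n)$-pattern has $\ell n$ points and $n^\ell$ such subsets. Letting $n\to\infty$ gives $\ell\le\lfloor D/2\rfloor$. ∎

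### A.2 Proof of Lemma 1

(a) Let $F$ be the event in the statement. Let $G$ be the number of rounds $t\le\tau$ with $|C\setminus N_t|>|C|/2$. Each of the other rounds has a precision item in $C$ with conditional probability at least $|C|/(4|X|)$. Therefore

$$
\mathbb P_{S\setminus C}(F,\ G<\tau/2)\le\Big(1-\frac{|C|}{4|X|}\Big)^{\tau/2}\le e^{-\kappa/8}.
$$

Now consider a transcript of the first $\tau$ rounds that lies in $F$. Its precision items have the same labels under both targets. Each of its recall items is at most $(1-\mu)^{-1}\le e^{2\mu}$ times as likely under $S\setminus C$ as under $S$. Since $\kappa\le\mu\tau\le2\kappa$,

$$
\mathbb P_{S\setminus C}(F,\ G\ge\tau/2)\le e^{4\kappa}\,\mathbb P_S(G\ge\tau/2).
$$

Under $S$, each round counted by $G$ has a recall mistake in $C$ with conditional probability at least $\mu/4$. By Markov's inequality,

$$
\mathbb P_S(G\ge\tau/2)\le\frac{8\,\mathbb E_S[R_T(C)]}{\mu\tau}\le\mathbb E_S[R_T(C)].
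$$

Adding the two cases proves (a).

(b) Couple the two runs so that they share the learner's randomness, the coins and the precision items for as long as they agree. Let them also share each recall item, unless the item drawn under $S$ lies in $C$. The runs can then separate only when a recall item or a precision item of the run under $S$ lies in $C$. A union bound proves (b). ∎

### A.3 Proof of Theorem 1

**Necessity.** Suppose $\mathrm{hr}(\mathcal H)>b$ and put $\ell=\lfloor b\rfloor+1$. Dropping parts from a pattern leaves a pattern, so $(\ell,n)$-patterns exist for all $n$. Consider a learner with $\mathbb E[R_T]\le f(T)=o(T)$. Fix an integer $\kappa\ge8$ with $\ell(1-e^{-\kappa/8})>b$.

For $n\ge4$, take an $(\ell,n+1)$-pattern and remove one item from each part. Call the remaining parts $Y_1,\dots,Y_\ell$, let $X$ be their union, and let $T=\kappa\ell n$. Every subset of $X$ that omits at most one item from each $Y_i$ is realizable, because the removed item can serve as the hole of its part.

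Draw $y_i\in Y_i$ independently and uniformly, and take the target $X\setminus\{y_1,\dots,y_\ell\}$. Fix $i$ and condition on $(y_j)_{j\ne i}$. Apply Lemma 1(a) with $S=X\setminus\{y_j:j\ne i\}$, $C=\{y_i\}$ and $\tau=T$. Since $\sum_{y\in Y_i}\mathbb E_S[R_T(\{y\})]\le f(T)$, the probability that $y_i$ is never a precision item is at most $e^{-\kappa/8}+e^{4\kappa}f(T)/n$. Summing over $i$ gives

$$
\mathbb E[P_T]\ge\ell\big(1-e^{-\kappa/8}-e^{4\kappa}f(\kappa\ell n)/n\big).
$$

This exceeds $b$ for large $n$, so the budget is violated on some target.

**Sufficiency.** Let $L=\mathrm{hr}(\mathcal H)+1<\infty$, and fix $n\ge2$ such that there is no $(L,n)$-pattern. The VC dimension is finite. Hidden constants below depend only on $\mathcal H$.

The learner first selects $\emptyset$ until it has seen $s=\lceil\sqrt T\rceil+1$ recall items. This costs no precision mistakes and at most $s$ recall mistakes. If $S=\emptyset$ there are no mistakes at all, so assume $S\neq\emptyset$. We regard the $s$ items as drawn in advance.

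Let $V$ be the family of sets $N\cap X$, with $N\in\mathcal H$, that contain these $s$ items. Let $M$ be a smallest member of $V$, and let $\rho=|S\setminus M|/|S|$. Since $S\in V$, we have $|M|\le|S|$. So $\mathrm{Unif}(M)$ and $\mathrm{Unif}(S)$ are at total variation distance $\rho$. A consistent hypothesis from a fixed VC class has expected error $O(\log s/s)$ (Blumer et al., 1989), so $\mathbb E[\rho]=O(\log s/s)$.

Call an $L$-tuple of items *avoidable* if some member of $V$ contains none of its entries. Let $q$ and $q'$ be the probabilities that a tuple is avoidable when it is drawn from $\mathrm{Unif}(M)^L$ and $\mathrm{Unif}(S)^L$, respectively. Then $q\le q'+L\rho$.

To bound $q'$, draw $z_1,\dots,z_{s+L}$ independently from $\mathrm{Unif}(S)$. Form the $L$-uniform hypergraph $E$ on $[s+L]$ whose edges are the $L$-element sets of the form $\{i:z_i\notin N\}$, with $N\in\mathcal H$. By exchangeability,

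$$
\mathbb E[q']=\mathbb E|E|\Big/\binom{s+L}{L}.
$$

The hypergraph $E$ contains no complete $L$-partite hypergraph with parts of size $n$. Indeed, any two vertices of such a subhypergraph are separated by an edge. The corresponding items would thus be distinct and would form an $(L,n)$-pattern.

By Erdős (1964), an $L$-uniform hypergraph on $m$ vertices with no such subhypergraph has $O(m^{L-n^{1-L}})$ edges; for $L=1$ this is trivial. It follows that $\mathbb E[q]=O(s^{-\delta})$, where $\delta=\min\{1/2,n^{1-L}\}$.

From now on $V$ and $M$ stay fixed. The learner computes $\theta=(q+1/s)^{1/L}$. For a tuple $y$ of length $i\le L$, let $q(y)$ be the probability that appending $L-i$ independent uniform items of $M$ to $y$ gives an avoidable tuple. If $y$ lists the items of the $i<L$ precision mistakes made so far, the learner selects

$$
N_t=\{x\in M:\ q(y,x)<\theta^{L-i-1}\}.
$$

The inequality $q(y)<\theta^{L-i}$ holds for $i=0$, and the choice of $N_t$ preserves it at each precision mistake. An $L$-th mistake would give a full tuple with $q(y)<1$. But $S\in V$ contains none of its entries, so $q(y)=1$. Hence $P_T\le L-1$.

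The average of $q(y,x)$ over $x\in M$ is $q(y)$. By Markov's inequality, $|M\setminus N_t|\le\theta|M|\le\theta|S|$, and so $1-r(N_t)\le\rho+\theta$. Jensen's inequality now gives

$$
\mathbb E[R_T]\le s+T\,\mathbb E[\rho+\theta]=O(s+Ts^{-\delta/L})=O\big(T^{1-\delta/(2L)}\big).\qquad∎
$$

## B Proofs for Section 4

### B.1 Proof of Theorem 2

If $S=\emptyset$, every $A_j$ is empty and there are no mistakes. Assume $S\ne\emptyset$.

We follow the current value of $\Phi_j(V)$ until the run ends or halts. It starts at $1$, and it is always at least $1$ because $S\in V$. It never increases within an epoch.

**Precision mistakes.** By Lemma 3(a) and the halting rule, all changes of epoch together multiply the potential by at most

$$
2^{d(J-1)}e^{k+1}\le(1+T/d)^de^{k+1}<B^{k+1}.
$$

A precision mistake at $x\in N_t$ replaces $V$ by $V^{x\to0}$, which divides the potential by at least $B$. So there are at most $k$ such mistakes. None occurs after halting.

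**Recall mistakes.** By Lemma 2(c), halting implies $\Xi>(k+1)/(2\varepsilon)=30(k+1+dJ)$. By Lemma 2(b), this has probability at most $d/T$. So the rounds after halting contribute at most $d$ to $\mathbb E[R_T]$.

In any other round, let $j$ be the epoch and let $\varphi$ be given by Lemma 3(b) for the current $V$. There are three kinds of recall mistakes.

1. *The item $u_t$ is outside $M_j$.* The expected number of these is at most $\mathbb E[\Xi]/2\le12dJ$.

2. *The item $u_t$ is in $M_j$ and $\varphi(u_t)>1/(2B)$.* At most $2Bd/\lambda_j$ items qualify, and none does if $M_j=\emptyset$. The conditional probability of this event in one round is therefore at most $Bd|M_j|/(\varepsilon n_j|S|)$. By Lemma 2(a), the expected total is at most $48BdJ/\varepsilon$.

3. *The item $u_t$ is in $M_j\setminus N_t$ and $\varphi(u_t)\le1/(2B)$.* Here $\Phi_j(V^{u_t\to0})>\Phi_j(V)/B$, so Lemma 3(b) gives
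$$\Phi_j(V^{u_t\to1})\le\Big(1-\frac1{2B}\Big)\Phi_j(V).$$
By Lemmas 3(a) and 2(c), the changes of epoch multiply the potential by at most $2^{dJ}e^{2\varepsilon\Xi}$ in total. So there are at most $2B(dJ+2\varepsilon\Xi)$ such mistakes. Since $\varepsilon\le1/60$, their expected number is at most $4BdJ$.

Altogether $\mathbb E[R_T]=O(BdJ/\varepsilon)$, which is the stated bound. ∎

### B.2 Proof of Lemma 2

We first show that for $j<J$,

$$
\mathbb E\big[e^{\xi_{j+1}/5}\,\big|\,\text{epochs }1,\dots,j-1\big]\le10^d\,e^{\xi_j/10}.\tag{1}
$$

Condition on those epochs, and write $n=n_j$ and $U=S\setminus M_j$. Let $z_i$ be the recall item in the $i$-th round of epoch $j$, or a dummy symbol if that round has precision feedback. The $z_i$ are i.i.d. Let $z_1',\dots,z_n'$ be an independent copy.

The family $\mathcal U=\{U\setminus N:N\in\mathcal H\}$ has VC dimension at most $d$. The set $U'=S\setminus M_{j+1}$ belongs to $\mathcal U$ and contains no $z_i$. If $W$ is the number of indices $i$ with $z_i'\in U'$, then

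$$
\mathbb E[2^W\mid z_1,\dots,z_n]=(1+\rho_{j+1}/2)^n\ge e^{2n\rho_{j+1}/5}=e^{\xi_{j+1}/5}.
$$

Here we used $\ln(1+x/2)\ge2x/5$ on $[0,1]$.

Let $\Pi$ be the set of traces of $\mathcal U$ on the $2n$ samples. For $E\in\Pi$, let $w(E)$ be the number of samples in $E$, counted with multiplicity. Then

$$
2^W\le\sum_{E\in\Pi}2^{w(E)}\,\mathbf 1(E\text{ contains no }z_i).
$$

Swap $z_i$ and $z_i'$ with probability $1/2$, independently for each $i$. This preserves the joint law and leaves $\Pi$ and $w$ unchanged. After the swaps, a given $E$ contains no $z_i$ with probability at most $2^{-w(E)}$. Hence $\mathbb E[2^W]\le\mathbb E|\Pi|$.

Let $Z\sim\mathrm{Bin}(2n,\rho_j/2)$ be the number of samples in $U$. The Sauer–Shelah lemma gives $|\Pi|\le\sum_{i\le d}\binom Zi\le10^d(1.1)^Z$. Also $\mathbb E[(1.1)^Z]=(1+\rho_j/20)^{2n}\le e^{\xi_j/10}$. This proves (1).

(a) By (1) and Jensen's inequality, $\mathbb E[\xi_{j+1}]\le12d+\mathbb E[\xi_j]/2$. Since $\xi_1=d$, induction gives $\mathbb E[\xi_j]\le24d$. The set $S\setminus M_j$ is a candidate for $A_j$, so $|A_j|\le\rho_j|S|$. Therefore $\mathbb E|M_j|\le|S|\sum_{i\ge1}24d/n_i=48|S|$.

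(b) Let $G_j=\exp\big(\xi_j/5+\sum_{i<j}\xi_i/10\big)$. Then $G_1\le10^d$, and (1) gives $\mathbb E[G_{j+1}]\le10^d\,\mathbb E[G_j]$. So $\mathbb E[e^{\Xi/10}]\le\mathbb E[G_J]\le10^{dJ}$. By Markov's inequality,

$$
\mathbb P(\Xi>30dJ)\le(10/e^3)^{dJ}\le2^{-J}\le d/T.
$$

(c) From $|A_j|\le\rho_j|S|$ and $|M_j|\ge(1-\rho_j)|S|$ we get $(1-\rho_j)|A_j|\le\rho_j|M_j|$. Equivalently, $|A_j|\le\rho_j|M_{j+1}|$. So $\lambda_{j+1}|A_j|\le\varepsilon n_{j+1}\rho_j=2\varepsilon\xi_j$. ∎

### B.3 Proof of Lemma 3

(a) A shattered subset of $M_{j+1}$ is the union of a subset of $A_j$ and a shattered subset of $M_j$. The latter has at most $d$ elements, and $\lambda_{j+1}\le2\lambda_j$. Hence $\Phi_{j+1}(V)\le(1+\lambda_{j+1})^{|A_j|}\,2^d\,\Phi_j(V)$, which implies the claim.

(b) Define

$$
\varphi(x)=\frac1{\Phi_j(V)}\sum_{\substack{Y\subseteq M_j\text{ shattered by }V\\x\in Y}}\lambda_j^{|Y|-1}.
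$$

Each shattered $Y$ contributes for $|Y|\le d$ values of $x$, so $\sum_x\varphi(x)\le d/\lambda_j$. A set shattered by $V^{x\to0}$ or by $V^{x\to1}$ omits $x$ and is shattered by $V$. If $Y$ is shattered by both, then $V$ shatters $Y\cup\{x\}$. So the sets counted twice in $\Phi_j(V^{x\to0})+\Phi_j(V^{x\to1})$ have total weight at most $\varphi(x)\Phi_j(V)$. ∎

### B.4 Proof of Theorem 3

Let $L=k+1$, so that $L>b$. Replacing $d$ by $\min\{d,L\}$, we may assume $d\le L$. For a sequence $s$, write $s_{\le j}$ for its prefix of length $j$.

**Lemma 4.** *For every power of two $w\ge2$, there are an alphabet $\Sigma$ with $4\le|\Sigma|\le2^{L+3}w^{L/d}$ and a labeling $\chi:\bigcup_{j=1}^L[w]^j\to\Sigma$ with the following properties.*

*(i) Two sequences of equal length that differ only in their last entry have different labels.*

*(ii) If $s,s'\in[w]^L$ first differ at position $i$, then $\chi(s_{\le j})=\chi(s'_{\le j})$ for at most $d-1$ indices $j>i$.*

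*Proof.* Write $w=2^\beta$ and identify $[w]$ with $\mathbb F_2^\beta$. Let $\Sigma=\mathbb F_2^h$ with $h=\lceil\beta L/d\rceil+L+2$. On sequences of length $j$, let $\chi$ be a uniformly random linear map, chosen independently for each $j$. A fixed nonzero vector is mapped to zero with probability $2^{-h}$.

Property (i) thus fails with probability at most $Lw2^{-h}\le1/4$. For (ii), take a union bound over the nonzero differences $s-s'$ and the sets of $d$ indices. The failure probability is at most $w^L2^L2^{-hd}\le1/4$. So some labeling has both properties. ∎

**The class.** Choose the following constants in order, each depending only on $b$:

- $\gamma>0$ with $L(1-3L\gamma)>b$;
- an integer $\kappa\ge8$ with $e^{-\kappa/8}\le\gamma$;
- an integer $K\ge4(\kappa+1)/\gamma$;
- $\eta=\gamma/(4+e^{4(\kappa+1)})$.

For each power of two $w\ge2$, take $\Sigma$ and $\chi$ from Lemma 4. Let $X_w$ be a disjoint union of blocks $C(j,\sigma)$, for $j\in[L]$ and $\sigma\in\Sigma$, where $|C(j,\sigma)|=K^{L-j}$. We call $j$ the *level* of the block. For $s\in[w]^j$ with $0\le j\le L$, put

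$$
O_s=\bigcup_{i=1}^j C(i,\chi(s_{\le i})).
$$

The universe $\mathcal X$ is the disjoint union of all the $X_w$, and $\mathcal H$ consists of all the sets $\mathcal X\setminus O_s$.

Suppose that $d+1$ items $x_0,\dots,x_d$ are shattered. Then they all lie in one set $O_s$. Items of the same block cannot be separated, so we may order the items to have levels $j_0<\dots<j_d$.

Some $O_{s'}$ contains $x_1,\dots,x_d$ and not $x_0$. The sequences $s$ and $s'$ belong to the same $w$ and have length at least $j_d$. Extend them arbitrarily to length $L$. Their labels differ at level $j_0$, so they first differ at a position $i\le j_0$. Their labels agree at the $d$ levels $j_1,\dots,j_d>i$, which contradicts (ii). Hence $\mathrm{VCdim}(\mathcal H)\le d$.

**The instance.** For large $T$, let $w$ be the largest power of two with $\kappa\,2^{L+4}K^{L-1}w^{L/d}\le T$, and let $X=X_w$. Then $w=\Omega(T^{d/L})$ and $\kappa|X|\le T$.

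The realizable targets include the sets $S_s=X\setminus O_s$. Every block and every $O_s$ has at most $|X|/4$ items, so the size conditions of Lemma 1 hold below. Put $\tau_0=0$ and $\tau_j=\lceil\kappa|X|/K^{L-j}\rceil$ for $j\in[L]$. Then $\tau_0\le\dots\le\tau_L\le T$, and

$$
\kappa\le\tau_jK^{L-j}/|X|\le\kappa+1\qquad(j\in[L]).
$$

Suppose a learner has $\mathbb E[R_T]\le\eta w$ on every realizable target. We show that it violates the budget, which proves the theorem.

For $s\in[w]^j$, let $E_s$ be the event that each of the $j$ blocks of $O_s$ contains a precision item from the first $\tau_j$ rounds. We claim that for each $j\le L$, some $s\in[w]^j$ satisfies

$$
\mathbb P_{S_s}(E_s)\ge1-3j\gamma.\tag{2}
$$

For $j=L$, this gives $\mathbb E_{S_s}[P_T]\ge L(1-3L\gamma)>b$, as required.

**Proof of (2).** The case $j=0$ is trivial. Let $s\in[w]^{j-1}$ satisfy the claim, and write $S=S_s$. For $c\in[w]$, let $sc$ be $s$ followed by $c$, and let $C_c=C(j,\chi(sc))$. By (i), these $w$ blocks are disjoint subsets of $S$, and $S_{sc}=S\setminus C_c$.

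Let $\alpha_c$ be the probability, under $S_{sc}$, that no precision item of the first $\tau_j$ rounds lies in $C_c$. Let $\delta_c$ be the total variation distance between the laws of the first $\tau_{j-1}$ rounds under $S$ and under $S_{sc}$. Then

$$
\mathbb P_{S_{sc}}(E_{sc})\ge\mathbb P_S(E_s)-\delta_c-\alpha_c.
$$

Since the blocks are disjoint, $\sum_c\mathbb E_S[R_T(C_c)]\le\eta w$. Lemma 1(a) therefore gives

$$
\frac1w\sum_c\alpha_c\le\gamma+e^{4(\kappa+1)}\eta.
$$

To bound $\delta_c$, put $\mu=K^{L-j}/|S|$ and note that $\tau_{j-1}\mu\le2(\kappa+1)/K\le\gamma/2$. Under the target $S$ there are two kinds of rounds.

- A round with $|N_t|\ge|S|/2$ has a precision item in a given $C_c$ with conditional probability at most $\mu$.
- A round with $|N_t|<|S|/2$ has a recall mistake with conditional probability at least $1/4$. So the expected number of these rounds is at most $4\eta w$. Each has a precision item in at most one of the blocks.

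Lemma 1(b) now gives

$$
\frac1w\sum_c\delta_c\le2\tau_{j-1}\mu+4\eta\le\gamma+4\eta.
$$

By the choice of $\eta$, some $c$ has $\alpha_c+\delta_c\le3\gamma$. This proves (2). ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 4

Let $\mathcal X$ consist of $d$ disjoint copies of the tree of nonempty finite sequences of positive integers. A hypothesis chooses an infinite sequence in each copy and contains all its nonempty prefixes. If two items of one copy lie in a common hypothesis, then one is a prefix of the other, so the pair is not shattered. A set with one item from each copy is shattered. Hence the VC dimension is $d$.

Put $n=\lfloor T/(2d)\rfloor$, $m=dn$ and $w=2T^2$. Let $X$ consist of the sequences of length at most $n$ with entries in $[w]$, in all copies. Draw the target $S$ by choosing a uniform sequence of $[w]^n$ independently in each copy, so that $|S|=m$. Expectations below include this draw.

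An item of length $n+1-i$ has *height* $i$. An item of $S$ is *hidden* in round $t$ if neither it nor any extension of it has been a recall item in an earlier round.

Call round $t$ *large* if $|N_t|>2m$. A large round has a precision mistake with conditional probability at least $1/4$. So the expected number of large rounds is at most $4b$.

Call round $t$ *lucky* in either of two cases: its precision item is a hidden item of $S$, or the round is not large and its recall item is hidden and lies in $N_t$.

To bound the probability of a lucky round, consider a modified game in which a precision item is reported to be in $S$ exactly when it is a non-hidden item of $S$. The two games coincide up to and including the draw of the item in the first lucky round. In the modified game, given the past, the entries of the $d$ sequences not yet revealed by recall items are independent and uniform. Any given item of $X$ is therefore a hidden item of $S$ with conditional probability at most $1/w$. So a round is lucky with probability at most

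$$
\frac1{2w}+\frac1{2m}\cdot\frac{2m}w\le\frac2w.
$$

Hence the original game has a lucky round with probability at most $2T/w=1/T$.

Let $\ell=\lfloor m/(b+d)\rfloor$, which is at most $n$. An item of height $i$ is hidden in round $t$ with probability $(1-i/(2m))^{t-1}$. Since $T\ge2m$, the expected number of rounds whose recall item is hidden and has height at most $\ell$ is

$$
\sum_{i=1}^\ell\frac d{2m}\sum_{t=1}^T\Big(1-\frac i{2m}\Big)^{t-1}=\sum_{i=1}^\ell\frac di\Big(1-\Big(1-\frac i{2m}\Big)^T\Big)\ge\frac d2\ln(\ell+1).
$$

The expected number of these rounds that are large is at most $4b\cdot\ell/(2n)\le2d$. If no round is lucky, all the others are recall mistakes. Thus

$$
\mathbb E[R_T]\ge\frac d2\ln(\ell+1)-2d-1.
$$

Finally, $\ell+1\ge m/(b+d)\ge T/(4(b+d))$, and some target attains at least the average. ∎

### C.2 Proof of Theorem 5

Let $n=\lfloor T/(4(b+1))\rfloor$ and $X=[n]$. Then $n\ge2$ and $T/n\le8(b+1)$. For $y\in X$, let $G_y$ be the number of rounds with $y\notin N_t$.

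Under the target $X\setminus\{y\}$, each round with $y\in N_t$ has a precision mistake with conditional probability at least $1/(2n)$. The budget therefore implies

$$
\mathbb E_{X\setminus\{y\}}[G_y]\ge T-2nb\ge T/2.
$$

For a recall-only learner, $G_y$ is a function of the coins, the recall items and the learner's own randomness. The likelihood ratio of these under $X\setminus\{y\}$ to that under $X$ is at most $(1-1/n)^{-T}\le e^{2T/n}\le e^{16(b+1)}$. So $\mathbb E_X[G_y]\ge\frac T2e^{-16(b+1)}$ for every $y$, and

$$
\mathbb E_X[R_T]=\frac1{2n}\sum_{y\in X}\mathbb E_X[G_y]\ge\frac T4\,e^{-16(b+1)}.\qquad∎
$$
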